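# Globally Convergent Recursive Estimation with a Frozen Filter under Observation Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—Many online algorithms for state-space models hold the previous filter fixed and differentiate only the newest step. We study this shortcut when past observations are fed back into the hidden state. In its usual form it can increase the Kullback-Leibler divergence (KLD) that it is meant to minimize, contrary to a published convergence theorem. We show that it converges globally once it is trained against unbiased estimates instead of its own posterior. For nonlinear models with a known invertible observation channel and a convex parametrization, we prove a finite-sample KLD bound from every initial point. The bound needs no stationarity, mixing or filter stability, and it covers misspecification and drifting parameters. When the optimal filter is linear, the channel may be unknown and non-invertible. A least-squares recursion of fixed dimension then recovers the innovations under arbitrary feedback. This removes the strictly positive real condition from the consistency theorem of Lai and Wei, at the cost of an iterated-logarithm factor.**

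## I. Introduction

The recursive maximum likelihood (RML) algorithm estimates the parameters of a state-space model by following the gradient of the predictive log-likelihood. To do so, it propagates the filter together with its derivative with respect to the parameters. Its convergence theory [2], [3] assumes a mixing model, and it leads to stationary points of a nonconvex function.

A cheaper practice is to treat the previous filter as a constant. We call this a *frozen-filter* recursion. Sequential speech enhancement algorithms of this kind appear in [4], [5]. Schwartz, Gannot, Habets and Noam [1] formulated the recursion for general models in which the observations act back on the hidden state, as when a speaker reacts to the noise in a room. They asserted that it descends the KLD, even under misspecification. We show in Sec. V-C that this assertion is false. The question behind it remains: can a frozen filter be made to learn such models?

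The linear case shows the difficulty. Its classical frozen-filter method is extended least squares (ELS), which can fail to converge [6]. The known guarantees require the noise polynomial $C$ to satisfy a strictly positive real (SPR) condition, $\mathrm{Re}(1/C)>1/2$ on the unit circle [7]. Under this condition, Lai and Wei [8] proved consistency for arbitrary feedback and very weak excitation; see also [9].

The condition has been avoided by overparametrizing according to a known stability margin [10], by letting the regression order grow [11], and by making further assumptions on the input [12], [13]. Recent online predictors also use a number of parameters that grows with the horizon [14]–[16].

For nonlinear models, spectral methods [17] converge globally, but they use the past and the present observation as independent views of the state. Feedback destroys this independence. Finite-window methods tolerate feedback and an unknown channel, but their guarantee is quasi-polynomial in the number of states [18]. The work closest to ours is the predictive state inference machine [19], which regresses future observations on the learner's own previous state. It is consistent when a separate regression is solved exactly at every time step. For a single time-invariant recursion, its error is bounded by a training error on self-generated states, which is not compared with the error of the true filter.

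In this paper we give two frozen-filter algorithms that converge globally under feedback.

- When the observation channel is known and invertible, we change the gradient step of [1]. The squared parameter error plus the KLD between the true and the computed filter then becomes a Lyapunov function (Theorem 5). This gives a polynomial-time algorithm for finite-state models with feedback, and a fixed-dimension algorithm of any prescribed accuracy for continuous nonlinear models.
- When the channel is unknown and the optimal filter is linear, we obtain a Lai–Wei theorem without the SPR condition (Theorem 7 and Corollary 8). To our knowledge, no recursion of fixed dimension was known to achieve this under arbitrary feedback.

Several ingredients are borrowed. Unbiased correction of a score for observation noise is due to Nakamura [20], and a similar device is used in universal filtering [21]. Relative entropy was used to compare two filters of the same model in [22]. The gradient and Newton inequalities come from [23], [24]. Regression on a future window follows [19], interlacing follows [25], and random replacement of a prediction by the truth resembles scheduled sampling [26].

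Sec. II fixes the notation and reviews the recursion of [1]. The algorithms are derived in Sec. III, and the theorems are stated in Sec. IV. Sec. V contains examples, Sec. VI contains the main proofs, and Sec. VII concludes.

## II. Parameter Estimation with a Frozen Filter

### A. Problem Formulation

Let $x_n$ be hidden and $z_n$ observed, both with values in Polish spaces, and let $\mathcal F_n=\sigma(z_1,\dots,z_n)$. We use the following true conditional laws:

- $\pi_n$, the law of $x_n$ given $\mathcal F_n$ (the filter);
- $\rho_n$ and $p_n$, the laws of $x_n$ and of $z_n$ given $\mathcal F_{n-1}$;
- $\phi_n(\cdot|x')$, the law of $x_n$ given $x_{n-1}=x'$ and $\mathcal F_{n-1}$;
- $m_n(z|x)$, the density of $z_n$ given $x_n=x$ and $\mathcal F_{n-1}$ (the channel).

The dependence of $\phi_n$ on $\mathcal F_{n-1}$ is the feedback. The true process need not be Markov or stationary.

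The model is a family of transition densities $\phi_n(x|x';\theta)$, $\theta\in\Theta\subset\mathbb R^{J_\theta}$, which may also depend on $\mathcal F_{n-1}$. Densities are taken with respect to fixed reference measures, written $dx$ and $dz$. We denote the KLD by $K(\cdot\|\cdot)$, and the Euclidean or Frobenius norm by $|\cdot|$.

### B. The Frozen-Filter Recursion - a Review

Suppose that the channel is known. Given an estimate $\theta_{n-1}$ and a computed filter $\hat\pi_{n-1}$, define

$$f_n(x;\theta)=\int\phi_n(x|x';\theta)\,\hat\pi_{n-1}(dx'),\tag{1a}$$

$$\hat p_n(z)=\int m_n(z|x)f_n(x;\theta_{n-1})\,dx,\tag{1b}$$

$$\hat\pi_n(x)=m_n(z_n|x)f_n(x;\theta_{n-1})/\hat p_n(z_n),\tag{1c}$$

$$g_n(x)=\nabla_\theta\log f_n(x;\theta)\big|_{\theta=\theta_{n-1}}.\tag{1d}$$

The gradient in (1d) does not pass through $\hat\pi_{n-1}$. The algorithm of [1] moves the parameter along the posterior expectation

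$$Y_n^{\rm post}=\int g_n\,d\hat\pi_n,\tag{2}$$

and then re-evaluates (1c) at the new parameter.

We measure performance by $k_n=K(p_n\|\hat p_n)$. By the chain rule, $\sum_{n\le N}E\{k_n\}$ is the KLD between the true law of $z_1,\dots,z_N$ and the law that the algorithm assigns to them.

## III. Frozen-Filter Algorithms for Models with Feedback

### A. Known Channel

The average in (2) is taken under the computed posterior, which is wrong while the parameter is wrong. We replace it by a quantity whose mean is correct whatever the dynamics. Choose a function $\tilde g_n$, determined by $\mathcal F_{n-1}$, such that

$$\Big|\int\tilde g_n(z)\,m_n(z|x)\,dz-g_n(x)\Big|\le\beta\quad\text{for all }x.\tag{3}$$

Often $\beta=0$ is possible. For a finite state space, $\tilde g_n$ is found by inverting a matrix. For additive zero-mean noise and affine $g_n$, one may take $\tilde g_n=g_n$.

> **Algorithm 1.** Start from any $\theta_0\in\Theta$ and a law $\hat\pi_0$.
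>
> **E-step:** compute (1a)–(1d) and $Y_n=\tilde g_n(z_n)$.
>
> **M-step:** set $\theta_n=\Pi_\Theta(\theta_{n-1}+\epsilon Y_n)$, where $\Pi_\Theta$ is the Euclidean projection.

**Comment 1.** Without feedback, one could invert the channel at two consecutive times and estimate the transition law directly. With feedback, $z_{n-1}$ influences $x_n$, so it cannot also serve as an independent measurement of $x_{n-1}$. The frozen filter supplies the missing information.

### B. Unknown Channel and Linear Filter

Now let $z_n$ be a real vector and let $\xi_n=(z_n,u_n)\in\mathbb R^J$. The vector $u_n$ holds inputs and any known functions of the past, and it may be generated by arbitrary feedback.

Fix a window length $L$. The target is $y_n=(\xi_{n+1},\dots,\xi_{n+L})$, and the state $s_n$ of the algorithm is an estimate of $y_n$. Let $S$ be the matrix with $Sy_n=z_{n+1}$.

> **Algorithm 2.** Set $s_0=0$, and $V_n=I$, $\Phi_n=0$ for $n\le0$. When $y_n$ becomes available, compute
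>
> $$v_n=(s_{n-1},\xi_n),\qquad V_n=V_{n-L}+v_nv_n^\top,\qquad h_n=v_n^\top V_n^{-1}v_n,\tag{4a}$$
>
> $$\hat y_n=\Phi_{n-L}v_n,\qquad \Phi_n=\Phi_{n-L}+(y_n-\hat y_n)v_n^\top V_n^{-1}.\tag{4b}$$
>
> Draw $U_n$ uniformly from $[0,1/2]$, and set $\iota_n=1\{U_n<h_n\}$ and
>
> $$s_n=\iota_ny_n+(1-\iota_n)\hat y_n,\qquad \hat e_{n+1}=z_{n+1}-Ss_n.\tag{4c}$$

These are $L$ interlaced least-squares recursions. They use $O(L^3J^2)$ registers and $O(L^2J^2)$ operations per sample. We call $h_n\in[0,1)$ the leverage, and the event $\iota_n=1$ a reset.

**Comment 2.** The target includes the future inputs, although these may be impossible to predict. An unknown linear combination of future outputs and inputs is an unbiased measurement of the filter state, and least squares fits all linear combinations at once. The resets make the error bound depend on the signal amplitude only through its logarithm.

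## IV. Convergence of the Proposed Algorithms

### A. Regularity Conditions

The first three assumptions concern Algorithm 1.

**Assumption 1.** *The set $\Theta$ is compact and convex, with diameter at most $\Delta$. For every $x$, the function $\theta\mapsto f_n(x;\theta)$ is positive, differentiable and log-concave.*

This holds whenever the transition density is positive and affine in $\theta$. Unknown transition matrices and mixtures of given kernels are examples.

**Assumption 2.** *The channel $m_n$ is known, and $\tilde g_n$ satisfies (3).*

**Assumption 3.** *$E\{|Y_n|^2\,|\,\mathcal F_{n-1}\}\le M^2$, and $D_0=K(\pi_0\|\hat\pi_0)<\infty$.*

For Algorithm 2, $\mathcal F_n$ is any filtration to which $\xi_n$ is adapted, with all the $U_n$ included in $\mathcal F_0$.

**Assumption 4.** *We have $z_n=\mu_n+e_n$, where $\mu_n$ is $\mathcal F_{n-1}$-measurable, $E\{e_n|\mathcal F_{n-1}\}=0$ and $E\{|e_n|^2|\mathcal F_{n-1}\}\le\sigma^2$. Each $U_n$ is independent of $(U_1,\dots,U_{n-1},\xi_1,\dots,\xi_{n+L})$.*

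The condition on $U_n$ allows the inputs to depend on earlier outputs of the algorithm.

### B. Convergence Theorems

For a deterministic sequence $\theta_n^*\in\Theta$, define the model mismatch

$$a_n=\int K\big(\phi_n(\cdot|x')\,\|\,\phi_n(\cdot|x';\theta_n^*)\big)\,\pi_{n-1}(dx').\tag{5}$$

It vanishes when $\theta_n^*$ describes the true dynamics.

**Theorem 5.** *Under Assumptions 1–3, for every $\epsilon>0$, every $N$ and every sequence $\theta_n^*$, Algorithm 1 satisfies*

$$\frac1N\sum_{n=1}^NE\{k_n\}\le\frac1N\sum_{n=1}^NE\{a_n\}+\frac{D_0}N+\frac{\Delta^2+2\Delta\sum_{n<N}|\theta_{n+1}^*-\theta_n^*|}{2\epsilon N}+\frac{\epsilon M^2}2+\beta\Delta.\tag{6}$$

*Suppose further that $\beta=0$ and that $a_n\equiv0$ for a constant $\theta^*$. If nonincreasing steps $\epsilon_n>0$ with $\sum\epsilon_n^2<\infty$ are used, then $\sum_{n\le N}k_n=o(1/\epsilon_N)$ with probability one (w.p.1).*

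*Proof.* See Sec. VI-A. □

**Comment 3.** The mismatch enters (6) with coefficient one and may be minimized over all of $\Theta$, so there is no trapping at local minima. It is, however, a complete-data KLD. Under misspecification we do not claim to reach the smallest observed-data KLD of the model, which can be lower.

A Newton step gives the logarithmic order that is usual for parametric models.

**Corollary 6.** *Let Assumptions 1–3 hold with $\beta=0$, let the model be affine in $\theta$, and fix $\theta^*\in\Theta$. Suppose that there are $R\ge1$ and $R'>0$ such that, for all $n$, $x$ and $w$,*

$$f_n(x;\theta^*)\le Rf_n(x;\theta_{n-1}),\qquad E\{(w^\top Y_n)^2|\mathcal F_{n-1}\}\le R'\!\int(w^\top g_n)^2d\rho_n.$$

*Set $\eta=1/(RR')$, $P_0=(\eta\Delta)^{-2}I$ and $P_n=P_{n-1}+Y_nY_n^\top$. Let $\theta_n$ be the projection of $\theta_{n-1}+\eta^{-1}P_n^{-1}Y_n$ onto $\Theta$ in the $P_n$-norm. Then*

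$$\sum_{n\le N}E\{k_n\}\le\sum_{n\le N}E\{a_n\}+D_0+\frac{1+J_\theta\log(1+N\eta^2\Delta^2M^2)}{2\eta}.$$

*Proof.* See App. A. □

We compare Algorithm 2 with any linear filter

$$\bar x_n=F\bar x_{n-1}+G\xi_n,\qquad\bar x_0=0,\qquad b_n=\mu_n-H\bar x_{n-1},\tag{7}$$

so that $b_n$ is the bias of its prediction of $z_n$. The filter is *admissible* if $F$ has spectral radius less than one and the matrix $O$ with block rows $H,HF,\dots,HF^{L-1}$ has full column rank. Every stable filter of order at most $L$ is admissible after its unobservable part is removed. Define

$$r_N=\sum_{n\le N}|\xi_n|^2,\qquad\ell_N=\log(3+N+r_{N+L}),\qquad\Lambda_N=\ell_N\log^2\ell_N.$$

**Theorem 7.** *Let Assumption 4 hold. For every admissible filter there is a constant $c$, depending only on $F,G,H,L$ and $J$, such that Algorithm 2 satisfies*

$$E\sum_{n=1}^N|\hat e_{n+1}-e_{n+1}|^2\le c\Big(1+\sum_{n\le N+L}E|b_n|^2+\sigma^2E\{\ell_N\}\Big)\tag{8}$$

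*for all $N$. If $\sum_nE|b_n|^2<\infty$, then $\sum_{n\le N}|\hat e_{n+1}-e_{n+1}|^2=O(\Lambda_N)$ w.p.1.*

*Proof.* See Secs. VI-B to VI-D. □

The theorem assumes nothing about the stability of the system, the excitation or the feedback law. The algorithm does not know the stability margin of $F$.

Consider now a regression with moving-average noise,

$$z_n=Bu_{n-1}+e_n+C_1e_{n-1}+\dots+C_Le_{n-L},\tag{9}$$

where all signals vanish for $n\le0$. Placing past outputs and inputs in $u_{n-1}$ gives the ARMAX model. Let

$$\vartheta=[B,C_1,\dots,C_L],\qquad\psi_n^\circ=(u_{n-1},e_{n-1},\dots,e_{n-L}).$$

Let $\psi_n$ be $\psi_n^\circ$ with $\hat e$ in place of $e$, where $\hat e_1=z_1$ and $\hat e_n=0$ for $n\le0$. The estimate

$$\vartheta_N=\Big(\sum_{n\le N}z_n\psi_n^\top\Big)\Big(I+\sum_{n\le N}\psi_n\psi_n^\top\Big)^{-1}$$

is computed by one more least-squares recursion.

**Corollary 8.** *Let Assumption 4 and (9) hold, with $\det(I+C_1w+\dots+C_Lw^L)\ne0$ for $|w|\le1$. Let $\lambda_N$ be the smallest eigenvalue of $\sum_{n\le N}\psi_n^\circ\psi_n^{\circ\top}$. Then, almost surely on the event $\{\lambda_N/\Lambda_N\to\infty\}$,*

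$$|\vartheta_N-\vartheta|^2=O(\Lambda_N/\lambda_N).$$

*Proof.* See App. B. □

For signals of polynomial growth, this rate is $O(\log N(\log\log N)^2/\lambda_N)$. The rate in [8] is $O(\log N/\lambda_N)$, and it requires the SPR condition and more than two noise moments.

## V. Examples

### A. Finite-State Model with Feedback

Let $x_n\in\{1,\dots,d\}$, and let $u_n$ be a known function of $z_1,\dots,z_n$ with $J_u$ possible values. The transition probabilities $\phi_n(j|i)=T_{u_{n-1}}(j|i)$ are unknown and arbitrary. The chain may be periodic or reducible. This extends the state dynamics of [1, Sec. V-A], where the state depends only on the previous observation.

Suppose that the known densities $m(\cdot|j)$ are linearly independent. Put

$$\bar m=\sum_jm(\cdot|j),\qquad\omega(z)=\big(m(z|j)/\bar m(z)\big)_{j\le d},\qquad\gamma(z)=\Big(\int\omega\omega^\top\bar m\,dz\Big)^{-1}\omega(z).$$

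Then $\int\gamma(z)m(z|j)\,dz$ is the $j$-th unit vector. Hence $\tilde g_n=\sum_j\gamma_jg_n(j)$ satisfies (3) with $\beta=0$. The function $\gamma$ is bounded, and we let $\kappa^2=\max_j\int|\gamma|^2m(z|j)\,dz$.

**Corollary 9.** *Suppose that $\alpha=(\kappa^2d^3J_u/N)^{1/4}\le1/2$. Let $\Theta$ consist of all transition arrays with entries at least $\alpha/d$, and let $\hat\pi_0$ be uniform. With $\epsilon=\alpha\kappa^{-1}\sqrt{2J_u/(dN)}$, every true array $T$ gives*

$$\frac1N\sum_{n\le N}E\{k_n\}\le4\alpha+\frac{\log d}N.$$

*Moreover, $E\{\|\pi_n-\hat\pi_n\|_1\,|\,\mathcal F_{n-1}\}\le4\kappa\sqrt{d\,k_n}$.*

*Proof.* Take $\theta^*=(1-\alpha)T+\alpha/d$, so that $a_n\le-\log(1-\alpha)\le2\alpha$. Abbreviate $f_n=f_n(\cdot;\theta_{n-1})$. The only nonzero entries of $Y_n$ are $\hat\pi_{n-1}(i)\gamma_j(z_n)/f_n(j)$. We may therefore take $M=\kappa d/\alpha$ and $\Delta^2=2dJ_u$, and $D_0\le\log d$. The two terms of (6) that contain $\epsilon$ add up to $\sqrt2\,\alpha$, which proves the first claim.

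Next, $\rho_n-f_n=\int\gamma\,(p_n-\hat p_n)\,dz$. The Cauchy–Schwarz inequality and the bound $\int(\sqrt{p_n}-\sqrt{\hat p_n})^2dz\le k_n$ give $|\rho_n-f_n|\le2\kappa\sqrt{k_n}$. By Bayes' formula, the conditional mean of $\|\pi_n-\hat\pi_n\|_1$ is at most

$$\|\rho_n-f_n\|_1+\|p_n-\hat p_n\|_1\le2\|\rho_n-f_n\|_1\le2\sqrt d\,|\rho_n-f_n|.\qquad\square$$

The hidden state is thus filtered nearly optimally, on average, after polynomially many samples. Each update costs $O(d^2\log d)$ operations once $\gamma(z_n)$ is known, and no mixing time enters the bound.

If, for a fixed $\alpha$, all true transition probabilities are at least $\alpha/d$, then Corollary 6 applies with $R=d/\alpha$ and $R'=\kappa^2d/\alpha$. The total KLD is then $O(\log N)$.

### B. Continuous Nonlinear Model

Let $x_n$ take values in a compact metric space $\mathcal X$, and let $dx$ be a probability measure of full support with $K(\pi_0\|dx)<\infty$. Let $u_n$ be a known function of $z_1,\dots,z_n$ with values in a compact metric space $\mathcal U$. The transition density $\phi(x|x',u_{n-1})$ is unknown and continuous.

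Assume that $x\mapsto m(\cdot|x)$ is continuous in $L^1$, and that the channel maps no nonzero finite signed measure to zero. Additive Gaussian noise has both properties.

**Corollary 10.** *For every $\alpha\in(0,1/2)$ and every modulus of continuity, there is a finite-dimensional instance of Algorithm 1 such that*

$$\limsup_{N\to\infty}\frac1N\sum_{n\le N}E\{k_n\}\le4\alpha$$

*for all $\phi$ with that modulus.*

*Proof.* Take a finite continuous partition of unity $\{\omega_j\}$ on $\mathcal X$ with small nonempty supports, and put $q_j=\omega_j/\int\omega_j\,dx$. Divide $\mathcal X\times\mathcal U$ into finitely many small cells, and choose a point $(x_i',u_i)$ in cell $i$. For $(x',u)$ in that cell, define

$$\phi(x|x',u;\theta)=\alpha+(1-\alpha)\sum_j\theta_{ij}q_j(x),$$

where each row of $\theta$ is a probability vector. Assumption 1 holds, and we take $\hat\pi_0=dx$.

Let $\theta_{ij}^*=\int\omega_j(x)\phi(x|x_i',u_i)\,dx$. If the supports and cells are small enough, then $\sum_j\theta_{ij}^*q_j$ is uniformly within $\alpha$ of $\phi$. It follows that $\phi(\cdot;\theta^*)\ge(1-\alpha)\phi$, and so $a_n\le2\alpha$.

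The function $g_n$ depends continuously on $\theta_{n-1}$ and on the cell probabilities under $\hat\pi_{n-1}$. It therefore ranges over a compact subset of $C(\mathcal X;\mathbb R^{J_\theta})$.

The functions $x\mapsto\int\tilde g(z)m(z|x)\,dz$, with $\tilde g$ bounded and scalar, form a subspace of $C(\mathcal X)$. No nonzero measure annihilates this subspace, so it is dense by the Hahn–Banach theorem. Finitely many bounded functions $\tilde g$ therefore suffice to achieve (3) with $\beta=\alpha/\Delta$. Let $M$ bound them, take $\epsilon=\alpha/M^2$, and apply (6). □

### C. Linear-Gaussian Model: Failure of the Posterior Step

Let $x_n$ and $z_n$ be two-dimensional, with

$$x_n^{1}=2\theta^*+w_n^{1},\qquad x_n^{2}=x_{n-1}^{1}-\theta^*+w_n^{2},\qquad z_n=x_n+w_n'.$$

The noises are independent, white and Gaussian, with covariances $I$ for $w_n$ and $\mathrm{diag}(19,1)$ for $w_n'$. The model is correctly specified, and its KLD rate is a positive multiple of $(\theta-\theta^*)^2$.

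In the algorithm of [1], for $n\ge2$, the frozen filter gives $x_{n-1}^{1}$ the variance $19/20$ and the mean

$$\hat x=2\theta_{n-1}+(z_{n-1}^{1}-2\theta_{n-1})/20.$$

The predictive law of $z_n$ has mean $(2\theta,\hat x-\theta)$ and covariance $\mathrm{diag}(20,59/20)$. The step (2) is the derivative of its log-density in $\theta$, namely

$$Y_n^{\rm post}=\tfrac1{10}(z_n^{1}-2\theta_{n-1})-\tfrac{20}{59}(z_n^{2}-\hat x+\theta_{n-1}).$$

In the stationary regime, $E\{z_n\}=(2\theta^*,\theta^*)$. The update $\theta_n=\theta_{n-1}+\epsilon Y_n^{\rm post}$ therefore satisfies

$$E\{\theta_n\}-\theta^*=\Big(1+\frac{31\epsilon}{295}\Big)\big(E\{\theta_{n-1}\}-\theta^*\big).$$

The recursion is affine, and its small-step limit is $\dot\theta=\frac{31}{295}(\theta-\theta^*)$. Along this path the KLD increases. On a constraint interval, it does so until the boundary is reached.

The descent asserted in [1, Theorem 9 and Corollary 10] thus fails. The gap is in [1, (65c)], which uses the same gradient for the frozen recursion and for the fully differentiated one.

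In this example $f_n$ is log-concave in $\theta$ and $g_n$ is affine in $x$. Theorem 5 applies on any compact interval containing $\theta^*$, with $\tilde g_n=g_n$ and $\beta=0$.

## VI. Proofs of the Main Theorems

Both proofs compare the algorithm with the true one-step update *applied to the algorithm's own previous state*. This update does not enlarge the filter error in a suitable metric. Online learning keeps the algorithm competitive with it, so the filter errors telescope. The metric is the KLD in Sec. VI-A, and an unknown quadratic form in Secs. VI-B to VI-D.

### A. The Lyapunov Function for Algorithm 1

Let $D_n=K(\pi_n\|\hat\pi_n)$.

**Lemma 11.** *If $D_{n-1}+a_n<\infty$, then*

$$k_n+E\{D_n|\mathcal F_{n-1}\}\le D_{n-1}+a_n+\int\log\frac{f_n(x;\theta_n^*)}{f_n(x;\theta_{n-1})}\,\rho_n(dx).\tag{10}$$

*Proof.* Condition on $\mathcal F_{n-1}$. The true and the computed law of $(x_n,z_n)$ share the channel $m_n$, so their KLD equals $K(\rho_n\|f_n(\cdot;\theta_{n-1}))$. Applying the chain rule with $z_n$ first shows that the same KLD equals the left side of (10).

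Next, $\rho_n$ and $f_n(\cdot;\theta_n^*)$ are the $x$-marginals of

$$\pi_{n-1}(dx')\,\phi_n(dx|x')\qquad\text{and}\qquad\hat\pi_{n-1}(dx')\,\phi_n(x|x';\theta_n^*)\,dx.$$

By the chain rule, the KLD of these two laws is $D_{n-1}+a_n$. Taking marginals cannot increase it, so $K(\rho_n\|f_n(\cdot;\theta_n^*))\le D_{n-1}+a_n$.

Finally, $K(\rho_n\|f_n(\cdot;\theta_{n-1}))$ equals $K(\rho_n\|f_n(\cdot;\theta_n^*))$ plus the integral in (10). □

To prove (6), we may assume that $E\{a_n\}<\infty$ for $n\le N$. Put $w_n=\theta_n^*-\theta_{n-1}$. By log-concavity and (3), the integral in (10) is at most

$$w_n^\top\!\int g_n\,d\rho_n\le E\{w_n^\top Y_n|\mathcal F_{n-1}\}+\beta\Delta.$$

Projection onto a convex set is nonexpansive, so

$$|\theta_n-\theta_n^*|^2\le|w_n|^2-2\epsilon\,w_n^\top Y_n+\epsilon^2|Y_n|^2.$$

Combining these bounds with (10) gives

$$k_n+E\Big\{D_n+\frac{|\theta_n-\theta_n^*|^2}{2\epsilon}\,\Big|\,\mathcal F_{n-1}\Big\}\le D_{n-1}+\frac{|\theta_{n-1}-\theta_n^*|^2}{2\epsilon}+a_n+\frac{\epsilon M^2}2+\beta\Delta.\tag{11}$$

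By induction, $E\{D_n\}$ is finite. We also have

$$|\theta_n-\theta_{n+1}^*|^2\le|\theta_n-\theta_n^*|^2+2\Delta|\theta_{n+1}^*-\theta_n^*|.$$

Taking expectations in (11) and summing over $n$ proves (6).

For the last claim, multiply (11) by $\epsilon=\epsilon_n$, use $\epsilon_{n+1}\le\epsilon_n$, and sum. This gives

$$E\sum_n\epsilon_nk_n\le\epsilon_1D_0+\frac{\Delta^2}2+\frac{M^2}2\sum_n\epsilon_n^2<\infty.$$

Kronecker's lemma completes the proof of Theorem 5. □

### B. Reformulating Algorithm 2

Iterating (7) gives, for $1\le k\le L$,

$$z_{n+k}-\sum_{j=1}^{k-1}HF^{k-1-j}G\xi_{n+j}=HF^{k-1}\bar x_n+b_{n+k}+e_{n+k}.$$

The left sides are linear in $y_n$. Stacking them, we obtain a fixed matrix $T$, with first block row $S$, such that

$$Ty_n=X_n+\nu_n,\qquad X_n=O\bar x_n,\qquad\nu_n=(b_{n+k}+e_{n+k})_{k=1}^L.\tag{12}$$

Let $O^\dagger$ be a left inverse of $O$, and put $\bar F=OFO^\dagger$. This matrix has the same nonzero eigenvalues as $F$, and $X_n=\bar FX_{n-1}+OG\xi_n$. Define

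$$W=\sum_{k\ge0}(\bar F^k)^\top\bar F^k,\qquad|v|_W^2=v^\top Wv.$$

Then $|v|_W^2-|\bar Fv|_W^2=|v|^2$.

The state error is $\delta_n=X_n-Ts_n$, with $\delta_0=0$. Writing $\delta_n^{(1)}$ for its first block, we have

$$\hat e_{n+1}-e_{n+1}=b_{n+1}+\delta_n^{(1)}.\tag{13}$$

With $\Phi^*=[\bar FT,\;OG]$, equations (4c) and (12) give

$$Ty_n-\Phi^*v_n=\nu_n+\bar F\delta_{n-1},\qquad(1-\iota_n)T(y_n-\hat y_n)=\nu_n+\delta_n.\tag{14}$$

**Lemma 12.** *For any matrices $T$, $\Phi^*$ and $W\succeq0$ of compatible sizes, let $\tilde\Phi_n=\Phi^*-T\Phi_n$ and $Q_n=\mathrm{tr}(W\tilde\Phi_nV_n\tilde\Phi_n^\top)$. Then*

$$Q_n+(1-h_n)|T(y_n-\hat y_n)|_W^2=Q_{n-L}+|Ty_n-\Phi^*v_n|_W^2.\tag{15}$$

*Proof.* Put $t=T(y_n-\hat y_n)$ and $t'=\tilde\Phi_{n-L}v_n$. Then $\tilde\Phi_n=\tilde\Phi_{n-L}-tv_n^\top V_n^{-1}$. Expanding the trace gives

$$Q_n=Q_{n-L}+|t'|_W^2-2t^\top Wt'+h_n|t|_W^2.$$

Since $t-t'=Ty_n-\Phi^*v_n$, this is (15). □

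**Lemma 13.** *For all $n\le N$, $|s_n|^2\le r_{n+L}$. Moreover, $\sum_{n\le N}h_n\le2L(L+1)J\,\ell_N$.*

*Proof.* At a reset, $s_n=y_n$ and the first bound is clear. Otherwise $h_n\le1/2$, so $v_n^\top V_{n-L}^{-1}v_n=h_n/(1-h_n)\le1$. Apply (15) with $T=W=I$ and $\Phi^*=0$. Together with the Cauchy–Schwarz inequality, it gives

$$|\hat y_n|^2\le\mathrm{tr}(\Phi_{n-L}V_{n-L}\Phi_{n-L}^\top)\le\sum_{j\ge1:\,n-jL\ge1}|y_{n-jL}|^2\le r_n.$$

The last step holds because the windows in the sum are disjoint.

It follows that $\sum_{n\le N}|v_n|^2\le Nr_{N+L}$. Also,

$$h_n=1-\frac{\det V_{n-L}}{\det V_n}\le\log\frac{\det V_n}{\det V_{n-L}}.$$

Summing over the $L$ residue classes gives $\sum_{n\le N}h_n\le L(L+1)J\log(1+Nr_{N+L})$, which implies the claim. □

### C. The Effect of the Resets

A reset reveals $L$ future samples to the state. The next lemma identifies the innovations that have not been revealed early. Let

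$$A_t=\{\iota_k=0\text{ for all }k\ge1\text{ with }t-L\le k\le t-1\}.$$

**Lemma 14.** *The event $A_t$ belongs to $\mathcal F_{t-1}$. For $k\le t-1$, the variables $1_{A_t}s_k$ and $1_{A_t}h_k$ are $\mathcal F_{t-1}$-measurable. For $k<t-L$, so is $h_k$ itself.*

*Proof.* Run the algorithm a second time, on the same data and the same $U_k$, with resets forbidden from step $t-L$ onward. For $k\le t-1$, the values $s_k$ and $h_k$ of this run use $y_j$ only for $j\le t-L-1$. They are therefore $\mathcal F_{t-1}$-measurable.

The two runs agree until the first step $k\ge t-L$ with $U_k<h_k$. Hence $A_t$ is the event that the second run has no such step up to $t-1$. On $A_t$, the two runs agree through step $t-1$. □

Split the innovation as $e_t=e_t'+e_t''$, where $e_t'=1_{A_t}e_t$.

Fix $N$ and a level $a\in(0,\infty]$. Let $\tau$ be the largest $n\le N$ with $\sum_{k<n}h_k\le a$, and put

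$$\chi_n=1\{n\le\tau\},\qquad\bar h=E\sum_{n\le\tau}h_n,\qquad\bar b=\sum_{n\le N+L}E|b_n|^2.$$

We may assume that $\bar b<\infty$.

The variables $\chi_n$, $h_n$, $y_n$ and $\hat y_n$ are functions of $U_1,\dots,U_{n-1}$ and $\xi_1,\dots,\xi_{n+L}$. By Assumption 4, a reset has conditional probability $\min(1,2h_n)$ given these arguments. This has two consequences.

First, the conditional probability of no reset is at most $1-h_n$. Sum (15) over $n\le\tau$, telescope each residue class, and use (14). Taking expectations gives

$$E\sum_{n\le\tau}|\nu_n+\delta_n|_W^2\le LQ_0+E\sum_{n\le\tau}|\nu_n+\bar F\delta_{n-1}|_W^2.\tag{16}$$

By induction on $N$, (16) shows that each $\chi_n\delta_n$ is square integrable.

Second, $E\sum_{n\le\tau}\iota_n\le2\bar h$. By Lemma 14, both $A_t$ and $\{t\le\tau+L\}$ belong to $\mathcal F_{t-1}$. Each reset makes at most $L$ of the events $A_t$ fail. Counting the last $L$ indices separately, we obtain

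$$E\sum_{t\le\tau+L}|e_t''|^2\le\sigma^2E\sum_{t\le\tau+L}1_{A_t^c}\le\sigma^2L(1+2\bar h).\tag{17}$$

### D. Completion of the Proof

Write $\nu_n=\nu_n'+\nu_n''$, where $\nu_n'=(e_{n+k}')_{k=1}^L$. By (17),

$$\mathcal E:=E\sum_{n\le\tau}|\nu_n''|^2\le2L\big[\bar b+\sigma^2L(1+2\bar h)\big].$$

For $t=n+k$ with $1\le k\le L$, Lemma 14 shows that $1_{A_t}\chi_n(\delta_n-\bar F\delta_{n-1})$ is $\mathcal F_{t-1}$-measurable. It is therefore orthogonal to $e_t$, and

$$E\{\chi_n\,\nu_n'^\top W(\delta_n-\bar F\delta_{n-1})\}=0.$$

Expanding the squares in (16) now gives

$$E\sum_{n\le\tau}\big(|\delta_n|_W^2-|\bar F\delta_{n-1}|_W^2\big)\le LQ_0-2E\sum_{n\le\tau}\nu_n''^\top W(\delta_n-\bar F\delta_{n-1}).$$

Let $\mathcal D=E\sum_{n\le\tau}|\delta_n|^2$. Since $\delta_0=0$, the definition of $W$ shows that the left side is at least $\mathcal D$. Since $|\bar Fv|_W\le|v|_W$, the last term is at most

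$$4\|W\|\sqrt{\mathcal D\mathcal E}\le\mathcal D/2+8\|W\|^2\mathcal E.$$

We conclude that

$$E\sum_{n\le\tau}|\delta_n|^2\le2LQ_0+32\|W\|^2L\big[\bar b+\sigma^2L(1+2\bar h)\big].\tag{18}$$

Take $a=\infty$, so that $\tau=N$. Then (13), (18) and Lemma 13 prove (8).

Suppose now that $\sum_nE|b_n|^2<\infty$. Take $a=2^j$, so that $\bar h\le2^j+1$, and let $N\to\infty$. Denote the limit of $\tau$ by $\tau_j\le\infty$, and put

$$Z_j=\sum_{n\le\tau_j}|\delta_n|^2+\sum_{t\le\tau_j+L}|e_t''|^2.$$

By (17), (18) and monotone convergence, $E\{Z_j\}=O(2^j)$. Hence $\sum_{j\ge1}Z_j/(2^jj^2)$ is finite w.p.1, and $Z_j=O(2^jj^2)$.

For a given $N$, choose the least $j$ with $2^j\ge2L(L+1)J\ell_N$. Lemma 13 gives $\tau_j\ge N$, and so

$$\sum_{n\le N}|\delta_n|^2+\sum_{n\le N}|e_n''|^2=O(\Lambda_N)\quad\text{w.p.1}.\tag{19}$$

Together with (13), this proves Theorem 7. □

## VII. Conclusion

A frozen filter trained against its own posterior can move away from the true parameter, even in a correctly specified Gaussian model. Trained against an unbiased measurement of the state, it converges globally, and observation feedback does not affect the argument. We obtained such a measurement by inverting a known channel for nonlinear models, and from a window of future outputs and inputs for unknown linear systems.

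Two questions are not settled here. One is whether a nonlinear model with feedback and an unknown channel can be learned in time polynomial in the number of states. The other is whether the resets and the factor $\log^2\ell_N$ in Theorem 7 can be removed.

## Appendix A: Proof of Corollary 6

Put $w_n=\theta^*-\theta_{n-1}$. Since the model is affine,

$$t(x):=w_n^\top g_n(x)=\frac{f_n(x;\theta^*)}{f_n(x;\theta_{n-1})}-1\in(-1,R-1].$$

On this interval, $\log(1+t)\le t-t^2/(2R)$. The integral in (10) is therefore at most

$$E\Big\{w_n^\top Y_n-\frac\eta2(w_n^\top Y_n)^2\,\Big|\,\mathcal F_{n-1}\Big\}.$$

Nonexpansiveness of the projection in the $P_n$-norm gives

$$|w_{n+1}|_{P_n}^2\le|w_n|_{P_{n-1}}^2+(w_n^\top Y_n)^2-\frac2\eta w_n^\top Y_n+\frac1{\eta^2}Y_n^\top P_n^{-1}Y_n.$$

Sum over $n$, using $|w_1|_{P_0}^2\le\eta^{-2}$ and $Y_n^\top P_n^{-1}Y_n\le\log(\det P_n/\det P_{n-1})$. This yields

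$$\sum_{n\le N}\Big[w_n^\top Y_n-\frac\eta2(w_n^\top Y_n)^2\Big]\le\frac1{2\eta}\Big[1+J_\theta\log\Big(1+\eta^2\Delta^2\sum_{n\le N}|Y_n|^2\Big)\Big].$$

Taking expectations, applying Jensen's inequality and summing (10) proves the claim. □

## Appendix B: Proof of Corollary 8

Let $F$ have first block column $(-C_1,\dots,-C_L)$, identity blocks on its superdiagonal, and zeros elsewhere. Let

$$H=[I,0,\dots,0],\qquad G\xi_n=(C_1z_n+Bu_n,\;C_2z_n,\dots,C_Lz_n).$$

By induction, $H\bar x_{n-1}=\mu_n$, so $b_n=0$. The condition on the determinant makes $F$ stable, and $O$ is block unit triangular. The filter is therefore admissible.

Write

$$z_n=\vartheta\psi_n+\zeta_n+e_n',\qquad\zeta_n=\vartheta(\psi_n^\circ-\psi_n)+e_n''.$$

By (13) and (19), both $\sum_{n\le N}|\psi_n-\psi_n^\circ|^2$ and $\sum_{n\le N}|\zeta_n|^2$ are $O(\Lambda_N)$ w.p.1.

Put $\Sigma_N=I+\sum_{n\le N}\psi_n\psi_n^\top$ and $\mathcal M_N=\sum_{n\le N}e_n'\psi_n^\top$. Then

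$$(\vartheta_N-\vartheta)\Sigma_N=-\vartheta+\sum_{n\le N}\zeta_n\psi_n^\top+\mathcal M_N.$$

Multiply on the right by $\Sigma_N^{-1/2}$. The first term then has norm at most $|\vartheta|$. The second has squared norm at most $\sum_{n\le N}|\zeta_n|^2$, because $\sum_{n\le N}\psi_n\psi_n^\top\preceq\Sigma_N$. Hence

$$|(\vartheta_N-\vartheta)\Sigma_N^{1/2}|^2\le3\Big(|\vartheta|^2+\sum_{n\le N}|\zeta_n|^2+|\mathcal M_N\Sigma_N^{-1/2}|^2\Big).\tag{20}$$

By Lemma 14, $\bar\psi_n=1_{A_n}\psi_n$ is $\mathcal F_{n-1}$-measurable, and $\mathcal M_N=\sum_{n\le N}e_n\bar\psi_n^\top$. Define

$$\bar\Sigma_n=I+\sum_{k\le n}\bar\psi_k\bar\psi_k^\top\preceq\Sigma_n,\qquad q_n=|\mathcal M_n\bar\Sigma_n^{-1/2}|^2,\qquad\Gamma_n=3+\sum_{k\le n}\bar\psi_k^\top\bar\Sigma_k^{-1}\bar\psi_k.$$

Then $|\mathcal M_N\Sigma_N^{-1/2}|^2\le q_N$, and

$$E\{q_n|\mathcal F_{n-1}\}\le q_{n-1}+\sigma^2(\Gamma_n-\Gamma_{n-1}).$$

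The sequence $\Gamma_n$ is predictable and nondecreasing, and $\int_\Gamma^\infty dx/(x\log^2x)=1/\log\Gamma$. It follows that

$$\frac{q_n}{\Gamma_n\log^2\Gamma_n}+\frac{\sigma^2}{\log\Gamma_n}$$

is a nonnegative supermartingale. It is therefore bounded w.p.1.

By Lemma 13, $|\hat e_n|^2\le4r_{N+L}$ for $n\le N$. Thus $\Gamma_N\le3+\log\det\bar\Sigma_N=O(\ell_N)$, and the right side of (20) is $O(\Lambda_N)$.

Finally, the smallest eigenvalue of $\Sigma_N$ is at least

$$\frac{\lambda_N}2-\sum_{n\le N}|\psi_n-\psi_n^\circ|^2=\frac{\lambda_N}2-O(\Lambda_N).$$

On the event $\{\lambda_N/\Lambda_N\to\infty\}$, this exceeds $\lambda_N/3$ for all large $N$, which proves the claim. □
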